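\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rv}{\mathrm{v}}

\title{\LARGE\bf A Short Stability Proof for Feasible Hydraulic
Equilibria of District Heating Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pumps and valves of a district heating network (DHN) act on local
measurements but share one hydraulic circuit. Strehle \emph{et al.}
proposed decentralized controllers for them and derived asymptotic
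stability from the passivity of each type of subsystem and LaSalle's
principle. We give a short, self-contained proof of their theorem. A
linear change of variables puts both pump controllers into one normal
form. A single energy identity then holds for the whole network, and
convergence is read off the equations one variable at a time. We keep
the original model, with strictly increasing friction and unsaturated
inputs, the original gain conditions, and the hypothesis that a feasible
equilibrium exists. This equilibrium is globally asymptotically stable
if every node is linked to a pump-driven pressure holding unit by edges
without flow control. The original setup has this property once such a
unit is present, and without the property even local asymptotic
stability fails.
\end{abstract}

\section{Introduction}

A district heating network (DHN) can deliver heat only if its pressures
and volume flow rates are under control. As networks gain heat sources
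and loops, this task is spread over many pumps and valves. One must then
show that their controllers do not destabilize one another.

Pressure regulation with a single producer was studied in
\cite{DK11,DJOW14}, and passivity of multi-producer networks in
\cite{MCS22}. Strehle \emph{et al.} \cite{S23} treat meshed networks
with dynamic pumps, controlled valves and pressure holding units. Their
main result \cite[Theorem~1]{S23} states that three decentralized
control laws render a feasible hydraulic equilibrium asymptotically
stable. The journal version \cite{S24} and the thesis \cite{Sthesis}
also work in the framework of equilibrium-independent passivity (EIP),
and we know of no shorter proof.\footnote{All numbered references and
detailed comparisons concern the preprint \cite{S23}.}

The proof in \cite{S23} occupies three propositions, three lemmas and
six appendices. It establishes EIP for each controller, then for each
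type of closed-loop subsystem. It then determines the zero-dissipation
sets of ten subsystem types in order to apply LaSalle's principle. This
modularity is useful for control design, but the stability theorem can
be proved without it.

\subsection{Contributions}

Firstly, we show that the two closed-loop pumps are instances of one
system of three equations (Lemma~\ref{lem:error}). In these coordinates,
each state has either a damping term or none, and all couplings between
states are skew-symmetric. One summation (Lemma~\ref{lem:energy})
therefore replaces all the passivity statements, and the operating modes
need not be treated separately.

Secondly, we prove convergence without invariant sets. The only
asymptotic tool is that a convergent function with Lipschitz derivative
has derivative tending to zero. Under the hypotheses of \cite{S23}, which
we recall in Sections~\ref{sec:model} and~\ref{sec:problem}, this gives
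global asymptotic stability of the unsaturated closed loop
(Theorem~\ref{thm:main}).

Thirdly, we locate the one step that depends on the topology. In
\cite[Appendix~G]{S23}, the pressures at capacitive nodes are shown to be
constant on the invariant set and are then identified with their
equilibrium values. This needs a connectivity property. We state it as
Assumption~\ref{as:anchor} and show that it is necessary
(Proposition~\ref{prop:sharp}).

Several ingredients are borrowed. Our energy is the Lyapunov function of
\cite{S23} in other coordinates. The coordinate for the pressure
controller comes from \cite{DJ09} through \cite{S23}. The coordinate for
the flow controller is obtained by completing a square in the storage
function of \cite[Proposition~3]{S23}, whose design follows \cite{N20}.
The splitting of the valve term is that of \cite{S23}, after \cite{M19}.
Combining energy with topology is classical for nonlinear circuits
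\cite{CG75}, and passing from damped to undamped variables one at a time
is the idea of zero forcing, used for stability in \cite{K17}. The
calculus fact above is Barb\u{a}lat's lemma; see \cite{FW16}. None of
these results is assumed in the proofs.

\section{System Setup}

The DHN is a weakly connected digraph $(\NN,\EE)$ without self-loops.
Its edges are distributed generation units (DGUs), consumers, pipes and
mixing connections. Its nodes are pump-driven pressure holding units
$\HH$, capacitive nodes $\CC$ and simple junctions $\KK$, where
$\KK\neq\NN$.

Let $q=(q_i)_{i\in\EE}$ be the volume flow rates and $p=(p_j)_{j\in\NN}$
the pressures. The incidence matrix $B$ has $B_{ji}=1$ if $j$ is the
target of $i$, $B_{ji}=-1$ if $j$ is its source, and zeros otherwise.
Thus $(Bq)_j$ is the net inflow at $j$, and $-(B^\top p)_i$ is the
pressure drop along $i$. The set $\Pi$ of pumps consists of $\HH$ and of
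the edges that carry a pump.

\section{Hydraulic Modeling}\label{sec:model}

The model of \cite[Section~III]{S23} consists of three kinds of
equations.

\subsection{Edge Dynamics}
Each edge $i\in\EE$ obeys
\begin{equation}\label{eq:edge}
J_i\dot q_i=-(B^\top p)_i+p_{\rP,i}-\lambda_i(q_i)
-\hat\mu_i(q_i)u_{\rv,i}.
\end{equation}
Here $\lambda_i$ is the friction, $p_{\rP,i}$ the pump pressure,
$u_{\rv,i}$ the valve input, and
$\hat\mu_i(q_i)=|q_i|q_i/C_{\rv,i}^2$. We put $p_{\rP,i}=0$ if the edge
has no pump, and $\hat\mu_i=0$, $u_{\rv,i}=1$ if it has no valve.

\subsection{Node Models}
For $j\in\HH$, the node pressure is the pump pressure, $p_j=p_{\rP,j}$.
The other nodes obey
\begin{equation}\label{eq:node}
C_j\dot p_j=(Bq)_j,\qquad j\in\CC\cup\KK,
\end{equation}
with $C_j=0$ for $j\in\KK$.

\subsection{Pumps}
Each pump $k\in\Pi$ has an input $u_{\rP,k}$ and obeys
\begin{subequations}\label{eq:pump}
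\begin{align}
J_{\rP,k}\dot q_{\rP,k}&=-p_{\rP,k}-R_{\rP,k}q_{\rP,k}+u_{\rP,k},\\
C_{\rP,k}\dot p_{\rP,k}&=q_{\rP,k}-f_k,
\end{align}
\end{subequations}
where $f_k=q_k$ if $k$ is an edge and $f_k=-(Bq)_k$ if $k\in\HH$.

\begin{assumption}\label{as:model}
All model parameters, except $C_j$ for $j\in\KK$, are positive. Each
$\lambda_i:\mathbb{R}\to\mathbb{R}$ is $C^1$ and strictly increasing,
with $\lambda_i(0)=0$.
\end{assumption}

\section{Problem Formulation}\label{sec:problem}

\subsection{Controllers}

We recall the laws of \cite[Propositions~2--4]{S23}. Stars denote
constant setpoints. The device index is suppressed, and each device has
its own gains and integrator.

\emph{Pressure control of a pump} (P):\footnote{The closed loops in the
appendices of \cite{S23} correspond to adding the constant $p_\rP^*$ to
$u_\rP$. A constant cancels in the error equations, so both variants are
covered.}
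\begin{equation}\label{eq:P}
\begin{aligned}
Q\dot r&=p_\rP-p_\rP^*,\\
u_\rP&=R_\rP q_\rP-R^{\mathrm p}(q_\rP+r)
-\tfrac{J_\rP}{Q}(p_\rP-p_\rP^*).
\end{aligned}
\end{equation}

\emph{Flow control by the pump of an edge} (F):
\begin{equation}\label{eq:F}
Q\dot r=q-q^*,\qquad u_\rP=-Kp_\rP-r.
\end{equation}

\emph{Flow control by a valve} (V):
\begin{equation}\label{eq:V}
\begin{aligned}
Q_\rv\dot r_\rv&=\hat\mu(q)(q-q^*),\\
u_\rv&=K_\rv\hat\mu(q)(q-q^*)+r_\rv.
\end{aligned}
\end{equation}
Let $\VV$ be the set of edges with law (V). Every other valve has a
constant positive input. As in \cite[Remark~5]{S23}, inputs are not
saturated.

\begin{assumption}\label{as:gain}
The gains $Q,R^{\mathrm p},Q_\rv,K_\rv$ are positive, and
$\kappa:=Q(K+1)-C_\rP>0$ in (F). Every pump uses (P) or (F), the pumps in
$\HH$ use (P), and no edge uses both (F) and (V).
\end{assumption}

Table~\ref{tab:modes} shows that this covers all operating modes of
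\cite[Problem~1]{S23}. We call an edge \emph{flow-controlled} if it uses
(F) or (V), and \emph{free} otherwise.

\begin{table}[t]
\centering
\caption{Operating Modes in \cite[Problem~1]{S23}}
\label{tab:modes}
\begin{tabular}{lcc}
\hline
Subsystem & Pump & Valve\\
\hline
Grid-forming DGU & (P) & constant\\
Valve-controlled DGU, boosted consumer & (P) & (V)\\
DGU or consumer with flow-controlling pump & (F) & constant\\
Consumer without pump, mixing connection & none & (V)\\
Pipe & (P) or none & none\\
Pressure holding unit & (P) & none\\
\hline
\end{tabular}
\end{table}

\subsection{Solutions and Equilibria}

The state $x$ collects $q$, the pressures at $\CC$, and the pump and
controller states. It lies in the linear space
$\XX=\{x:B_\KK q=0\}$, where $B_\KK$ consists of the rows of $B$ indexed
by $\KK$. These rows are independent, since $\ker B^\top$ contains only
constant vectors and $\KK\ne\NN$. Write \eqref{eq:edge} as
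$J\dot q=g(x)-B_\KK^\top p_\KK$, with $J=\operatorname{diag}(J_i)$ and
$g\in C^1$. The constraint $B_\KK q=0$ is preserved exactly when
\[
p_\KK=(B_\KK J^{-1}B_\KK^\top)^{-1}B_\KK J^{-1}g(x).
\]
So, as in \cite{S23}, the closed loop is an ordinary differential
equation on $\XX$ with a $C^1$ right-hand side. Bars denote values at an
equilibrium.

\begin{definition}\label{def:feas}
An equilibrium $\bar x\in\XX$ is \emph{feasible} if
$\bar u_{\rv,i}>0$ and $\bar p_{\rP,i}-(B^\top\bar p)_i>0$ for all
$i\in\VV$.
\end{definition}

These inequalities are Assumptions~2 and~3 of \cite{S23}, required here
only at the equilibrium. That the setpoints admit a feasible equilibrium
is a hypothesis in \cite[Remark~12]{S23}, and it remains one here. See
\cite{J23} for work on existence.

\begin{assumption}\label{as:anchor}
Every node is joined to a node of $\HH$ by a path of free edges,
orientation being ignored.
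\end{assumption}

\begin{remark}\label{rem:setup}
The networks of \cite{S23} have two hydraulic layers, each connected by
pipes (Definition~1 and Remark~1 there). A grid-forming DGU joins the
layers (Proposition~1 there). Pipes and grid-forming DGUs are free, so
Assumption~\ref{as:anchor} reduces to $\HH\neq\emptyset$. This is the
situation described in \cite[Remark~10]{S23}, and
Proposition~\ref{prop:sharp} below shows that asymptotic stability is
impossible otherwise.
\end{remark}

\section{Closed-Loop Error Dynamics}

Fix a feasible equilibrium and let tildes denote deviations from it. For
each pump, replace $(\tilde q_\rP,\tilde r)$ by $(a,w)$ and define a
switch $\sigma$ and positive constants $L,R,N$ as follows:
\begin{equation}\label{eq:coord}
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cc}
 & \text{(P)} & \text{(F)}\\
\hline
a & \tilde q_\rP+\tilde r & \tilde q_\rP\\
w & \tilde r & (C_\rP\tilde p_\rP+Q\tilde r)/\kappa\\
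\sigma & 1 & 0\\
L,\,R,\,N & J_\rP,\;R^{\mathrm p},\;Q &
QJ_\rP/\kappa,\;QR_\rP/\kappa,\;\kappa
\end{array}
\end{equation}
This change of variables is linear and invertible. For $i\notin\VV$, put
$\tilde r_{\rv,i}=0$ and $K_{\rv,i}=0$.

\begin{lemma}\label{lem:error}
Under Assumptions~\ref{as:model} and~\ref{as:gain}, a feasible
equilibrium meets all setpoints, and $\hat\mu_i(\bar q_i)\neq0$ for
$i\in\VV$. The errors of the edges, controlled valves and nodes in
$\CC\cup\KK$ obey
\begin{subequations}\label{eq:net}
\begin{align}
J_i\dot{\tilde q}_i&=-\rho_i-(B^\top\tilde p)_i+\tilde p_{\rP,i}
-\hat\mu_i(q_i)\tilde r_{\rv,i},\label{eq:eq}\\
Q_{\rv,i}\dot{\tilde r}_{\rv,i}&=\hat\mu_i(q_i)\tilde q_i,\label{eq:er}\\
C_j\dot{\tilde p}_j&=(B\tilde q)_j,\label{eq:ep}
\end{align}
\end{subequations}
where $\rho_i$ is a $C^1$ function of $q_i$ that has the sign of
$\tilde q_i$ and vanishes only at $\tilde q_i=0$. Every pump obeys
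\begin{subequations}\label{eq:nf}
\begin{align}
C_\rP\dot{\tilde p}_\rP&=a-\sigma w-\tilde f,\label{eq:nfp}\\
L\dot a&=-Ra-\tilde p_\rP-(1-\sigma)w,\label{eq:nfa}\\
N\dot w&=\sigma\tilde p_\rP+(1-\sigma)a.\label{eq:nfw}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:error}.
\end{IEEEproof}

\begin{remark}
System \eqref{eq:nf} describes a capacitor $C_\rP$ in parallel with a
lossy coil $(L,R)$. Law (P) adds an inductor $N$ in parallel, and law (F)
adds a capacitor $N$ in series with the coil. The gain condition
$\kappa>0$ says that this last capacitance is positive.
\end{remark}

\section{Stability Analysis}

\subsection{The Energy Identity}

Define $V$ as a weighted sum of the squares of all error states:
\begin{align*}
2V={}&\sum_{i\in\EE}J_i\tilde q_i^2
+\sum_{i\in\VV}Q_{\rv,i}\tilde r_{\rv,i}^2
+\sum_{j\in\CC}C_j\tilde p_j^2\\
&+\sum_{k\in\Pi}\big(C_{\rP,k}\tilde p_{\rP,k}^2+L_ka_k^2+N_kw_k^2\big).
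\end{align*}

\begin{lemma}\label{lem:energy}
Along solutions of \eqref{eq:net} and \eqref{eq:nf},
\begin{equation}\label{eq:energy}
\dot V=-\sum_{i\in\EE}\tilde q_i\rho_i-\sum_{k\in\Pi}R_ka_k^2\le0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Multiply each equation by the variable on its left-hand side, and add.
A pump contributes $-Ra^2-\tilde p_\rP\tilde f$. An edge and its valve
contribute
$-\tilde q_i\rho_i-\tilde q_i(B^\top\tilde p)_i+\tilde p_{\rP,i}\tilde q_i$,
and the last term cancels against the pump of that edge. Every node
contributes $\tilde p_j(B\tilde q)_j$, through \eqref{eq:ep} or, for
$j\in\HH$, as the term $-\tilde p_{\rP,j}\tilde f_j$ of its pump. Since
$\tilde p^\top B\tilde q=\tilde q^\top B^\top\tilde p$, only the terms in
\eqref{eq:energy} remain.
\end{IEEEproof}

\subsection{Asymptotic Stability of the Equilibrium}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:anchor} hold, and let $\bar x$ be
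a feasible equilibrium of \eqref{eq:edge}--\eqref{eq:V}. Then
$\bar p_{\rP,k}=p_{\rP,k}^*$ for every pump with law (P),
$\bar q_i=q_i^*$ on every flow-controlled edge, and
$\bar q_{\rP,i}=\bar q_i$ on every edge with a pump. Moreover, $\bar x$
is globally asymptotically stable in $\XX$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

By Table~\ref{tab:modes} and Remark~\ref{rem:setup}, this contains
\cite[Theorem~1]{S23}. The next statement is not needed for the proof. It
shows that nothing is lost by making Assumption~\ref{as:anchor}.

\begin{proposition}\label{prop:sharp}
Let Assumptions~\ref{as:model} and~\ref{as:gain} hold, let $\bar x$ be a
feasible equilibrium, and suppose that Assumption~\ref{as:anchor} fails.
Then $\bar x$ is still stable, and along every solution $q\to\bar q$ and
$p_{\rP,k}\to p_{\rP,k}^*$ for all pumps with law (P). However, $\bar x$
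lies on a line of equilibria, so it is not asymptotically stable.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\section{Conclusion}

We have derived the stability theorem of \cite{S23} from one change of
variables, one energy identity and repeated use of one fact from
calculus. For the unsaturated model with increasing friction and the
stated gains, a feasible equilibrium is globally asymptotically stable
exactly when free edges link every node to a pressure holding pump. The
existence of a feasible equilibrium and the effect of valve saturation
are separate questions, which we have not addressed.

\appendices

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

At equilibrium, the integrators in (P) and (F) give
$\bar p_\rP=p_\rP^*$ and $\bar q=q^*$, respectively, and \eqref{eq:pump}
gives $\bar q_\rP=\bar f$. For $i\in\VV$, \eqref{eq:edge} and feasibility
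give $\lambda_i(\bar q_i)+\hat\mu_i(\bar q_i)\bar u_{\rv,i}>0$. Hence
$\bar q_i\neq0$ and $\hat\mu_i(\bar q_i)\neq0$, so \eqref{eq:V} forces
$\bar q_i=q_i^*$.

Now subtract the equilibrium equations. On every edge,
$\tilde u_\rv=K_\rv\hat\mu(q)\tilde q+\tilde r_\rv$. This gives
\eqref{eq:net} with
\[
\rho=\lambda(q)-\lambda(\bar q)
+\bar u_\rv\big(\hat\mu(q)-\hat\mu(\bar q)\big)
+K_\rv\hat\mu(q)^2\tilde q .
\]
Each of the three terms has the sign of $\tilde q$ or is zero, and the
first is nonzero for $\tilde q\ne0$.

Under (P), substituting \eqref{eq:P} into \eqref{eq:pump} gives
$J_\rP(\dot q_\rP+\dot r)=-R^{\mathrm p}(q_\rP+r)-p_\rP$, which yields
\eqref{eq:nfa}. Equation \eqref{eq:nfp} follows from
$\tilde q_\rP=a-w$, and \eqref{eq:nfw} is the integrator.

Under (F), \eqref{eq:nfp} is immediate, and
$\kappa\dot w=(a-\tilde q)+\tilde q=a$ is \eqref{eq:nfw}. Since
$Q(K+1)=\kappa+C_\rP$,
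\begin{align*}
QJ_\rP\dot a&=-QR_\rP a-Q(K+1)\tilde p_\rP-Q\tilde r\\
&=-QR_\rP a-\kappa(\tilde p_\rP+w).
\end{align*}
Division by $\kappa$ gives \eqref{eq:nfa}. \hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The equilibrium values were found in Lemma~\ref{lem:error}. The function
$V$ is a positive definite quadratic form in $x-\bar x$ and does not
increase. So $\bar x$ is stable, and every solution is bounded and exists
for all $t\geq0$. Fix a solution. It remains to show that all errors tend
to zero as $t\to\infty$.

Let $\varphi$ be $V$ or an error state. Then $\dot\varphi$ is a $C^1$
function of $x$, and $x,\dot x$ are bounded, so $\dot\varphi$ is
Lipschitz in $t$, say with constant $\ell$. By the mean value theorem,
$|\dot\varphi(t)|\le|\varphi(t+h)-\varphi(t)|/h+\ell h$ for every $h>0$.
Letting $t\to\infty$ and then $h\to0$ gives the rule
\begin{equation}\label{eq:rule}
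\varphi\text{ converges}\quad\Longrightarrow\quad\dot\varphi\to0 .
\end{equation}

\emph{1) Damped variables.} Since $V$ converges, $\dot V\to0$. By
\eqref{eq:energy} and boundedness, $\tilde q\to0$ and all $a_k\to0$.
Hence $\rho_i\to0$ and $\tilde f_k\to0$. Applying \eqref{eq:rule} to
\eqref{eq:nfa} and \eqref{eq:eq}, we obtain, for every pump and every
edge,
\begin{align}
\tilde p_{\rP,k}+(1-\sigma_k)w_k&\to0,\label{eq:limP}\\
\tilde p_{\rP,i}-(B^\top\tilde p)_i-\hat\mu_i(q_i)\tilde r_{\rv,i}
&\to0.\label{eq:limE}
\end{align}

\emph{2) Pumps with law (P).} Here $\sigma=1$, so \eqref{eq:limP} gives
$\tilde p_\rP\to0$. Then \eqref{eq:rule} and \eqref{eq:nfp} give
$w\to0$.

\emph{3) Nodes.} By step~2, $\tilde p_j\to0$ for $j\in\HH$. On a free
edge, step~2 reduces \eqref{eq:limE} to $(B^\top\tilde p)_i\to0$. Thus,
if the pressure error tends to zero at one end of a free edge, it does so
at the other. Assumption~\ref{as:anchor} gives $\tilde p\to0$.

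\emph{4) Flow controllers.} On a flow-controlled edge, only one term of
\eqref{eq:limE} is not yet known to tend to zero. Under (F), it is
$\tilde p_{\rP,i}$. So $\tilde p_{\rP,i}\to0$, and $w_i\to0$ by
\eqref{eq:limP}. Under (V), it is $\hat\mu_i(q_i)\tilde r_{\rv,i}$. Since
$\hat\mu_i(q_i)\to\hat\mu_i(\bar q_i)\neq0$, we get
$\tilde r_{\rv,i}\to0$.

This accounts for every state, so $x\to\bar x$. \hfill\IEEEQEDclosed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Assumption~\ref{as:anchor} is first used in step~3 of
Appendix~\ref{app:main}, so the claims on stability and convergence are
already proved.

Let $U\neq\emptyset$ be the set of nodes not joined to $\HH$ by free
edges, and add a constant $c$ to $\bar p_j$ for all $j\in U$. As
$U\cap\HH=\emptyset$, this affects only the equations \eqref{eq:edge} of
edges with exactly one end in $U$. These edges are flow-controlled, and
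the right-hand side of each changes by $\delta=\pm c$. Under (V),
compensate by adding $\delta/\hat\mu_i(\bar q_i)$ to $\bar r_{\rv,i}$.
Under (F), add $-\delta$ to $\bar p_{\rP,i}$ and $(K_i+1)\delta$ to
$\bar r_i$. The result is an equilibrium for every $c$.

For $c\ne0$, its state differs from $\bar x$. Indeed, if $U\neq\NN$, then
some edge has exactly one end in $U$ and its integrator has changed. If
$U=\NN$, then $\HH=\emptyset$, so $\CC\neq\emptyset$ and a capacitive
pressure has changed. \hfill\IEEEQEDclosed

\end{document}
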